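\documentclass[english]{article}
\usepackage{amsmath,amssymb}

\newcommand{\gap}{\operatorname{gap}}
\newcommand{\Prob}{\mathbb{P}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{Paragraph}[lemma]{}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\begin{document}

\title{Quasi-polynomial periods in networks of inhibitory neurons with randomly perturbed synapses.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the periods, the transients and the number of limit cycles of a typical network of $n\geq3$ inhibitory leaky integrate and fire neurons are at most $n^{C\mu}$, where
$\mu=\max\{\sqrt{\log n},\,\log(1/\sigma)\}$.
The network is completely connected, has no delays, and its parameters lie in a compact subset of $(0,\infty)$ that does not depend on $n$. Its synaptic weights are independent and uniformly distributed in prescribed intervals of length $\sigma\leq1$. The bound holds for all initial states at once, with probability at least $1-1/n$.

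The exponent is optimal up to the constant. For large $n$ and $\exp(-n^{1/4})\leq\sigma\leq1/25$ we give intervals for which, with probability at least $1-2/n$, there are at least $n^{\mu/200}$ limit cycles, all of period at least $n^{\mu/200}$.
\end{abstract}

MSC 2020: 92B20, 37N25, 37B10, 60C05.

\section{Introduction}

We study how many spikes a large inhibitory network can emit before it repeats itself. The model is that of Catsigeras, Rovella and Budelli \cite{CRB}, with cells of relaxation (leaky integrate and fire) type. The potential of each of the $n$ neurons rises towards a threshold. When neuron $i$ reaches it, $i$ is reset and the potential of every other neuron $j$ drops by $H_{ij}>0$. The Poincar\'e map $F$, which takes the state after one spike to the state after the next, is a piecewise contraction.

In \cite{CRB} it is shown that, in an abstract space of such maps, a generic map has finitely many limit cycles which attract every orbit. Remark 4.4 of that paper observes that the period is at least $n$ if no neuron falls silent. The authors conclude that a large network, although periodic, may be ``virtually chaotic'' for an observer. We ask for the opposite estimate: \emph{how long can this virtual chaos last, as a function of the number of neurons?}

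Periods may be very large near a bifurcation, so we pose the question for typical networks, in the sense of the smoothed analysis of Spielman and Teng \cite{ST}. The weights are designed arbitrarily, and then each of them receives an independent error, uniform in $[0,\sigma]$. We put
\begin{equation}\label{mu}
\mu=\mu(n,\sigma)=\max\big\{\sqrt{\log n},\ \log(1/\sigma)\big\}.
\end{equation}
In Section \ref{upper} we prove Theorem \ref{main}, our main result:

\emph{Suppose that the parameters of the cells and the weights lie in a fixed compact subset of $(0,\infty)$, and that $\sigma\leq1$. With probability at least $1-1/n$, the network has at most $n^{C\mu}$ infinite firing sequences, counting those of all initial states. Every orbit converges to a persistent limit cycle, and the transients and the sum of the periods of all the cycles are at most $n^{C\mu}$ spikes.}

In particular, for independent weights uniformly distributed in one fixed positive interval, the bound is $\exp(C(\log n)^{3/2})$, although the phase space has dimension $n-1$. In Section \ref{lower} we prove Theorem \ref{sharp}, which shows that both terms in (\ref{mu}) are needed:

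\emph{For large $n$ and $\exp(-n^{1/4})\leq\sigma\leq1/25$ there is a design, with identical cells and within the hypotheses of \cite{CRB}, such that with probability at least $1-2/n$ the network has at least $n^{\mu/200}$ limit cycles and each has period at least $n^{\mu/200}$.}

\vspace{.3cm}

The closest earlier result is due to Jin \cite{Jin}. He showed that the spike sequences of globally inhibited networks become periodic, assuming a positive lower bound on the gap between the two earliest predicted firing times. Jahnke, Memmesheimer and Timme \cite{JMT} treated networks with delays, replacing that assumption by a statistical model of the gaps. For the present model, convergence of the stable orbits to limit cycles is proved in \cite{C,CG}, and Cessac \cite{Ces} studied a discrete time analogue. Typical asymptotic periodicity is known for several classes of piecewise contractions: on the interval \cite{NPR1}, in the plane \cite{BD}, and in any fixed dimension \cite{GP,JL}. To our knowledge these works give no unconditional bound on the growth of the periods with $n$. Here a lower bound on the gap is part of the conclusion.

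The difficulty is that there are $n^t$ conceivable histories of $t$ spikes, while contraction at rate $\lambda$ makes a near tie after one of them unlikely only by a factor $\lambda^t$. So a direct union bound fails. In Section \ref{abstract} we reveal the random parameter scale by scale, and count only the histories that survived the preceding scale. Simultaneous ties of many neurons disappear first, and this is what keeps the constants independent of $n$. The term $\sqrt{\log n}$ comes from a separate estimate, on the smallest of $n$ sums of uniform variables.

Transients exponentially long in $n$ were observed numerically by Zillmer, Livi, Politi and Torcini \cite{ZLPT}, in diluted networks whose weights decrease with $n$. Our result shows that they are not typical in complete networks whose weights stay bounded below.

\section{The network of relaxation oscillators and its Poincar\'e map.}

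\begin{definition}\label{physical} {\bf The physical model.} \em
The state of the network is the vector of potentials $V=(V_1,\dots,V_n)$, with $n\geq3$ and $V_j\leq1$.
\end{definition}

{\bf \ref{physical}.1 Between spikes.} We have $dV_j/dt=-\alpha_jV_j+\beta_j$ with $0<\alpha_j<\beta_j$. Put
$$\theta_j=\beta_j/\alpha_j-1>0,\qquad Y_j=\theta_j+1-V_j .$$
We call $Y_j$ the \emph{deficit} of neuron $j$. It satisfies $dY_j/dt=-\alpha_jY_j$, and the threshold $V_j=1$ corresponds to $Y_j=\theta_j$.

\vspace{.2cm}

{\bf \ref{physical}.2 At a spike.} When $V_i$ reaches $1$, neuron $i$ fires and every $Y_j$ increases by $H_{ij}$. The convention $H_{ii}=1$ gives the reset $V_i=0$. If several neurons reach the threshold together, any one of them may fire, and the others are inhibited by it. All these choices count as orbits.

\vspace{.2cm}

{\bf \ref{physical}.3 Bounds on the parameters.} For $a\geq2$, the network is \emph{$a$-bounded} if all the numbers $\alpha_j,\theta_j,H_{ij}$ lie in $[1/a,a]$. We assume this throughout. The letter $C$ denotes positive constants that depend only on $a$ and may change from line to line. Logarithms are natural.

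\begin{Paragraph} {\bf Relation with the original model.} \em
In \cite{CRB} the potentials are cut off at $-1$. Under the hypotheses (9)--(11) of that paper, its Theorem 2.4 shows that every orbit enters and stays in a region where all the potentials are nonnegative. There the two models agree. We use neither the cut-off nor those hypotheses.
\end{Paragraph}

\begin{definition} {\bf The Poincar\'e map.} \em
Let
$$T_-=\frac{\log(1+a^{-2})}{a},\qquad T_+=a\log(1+a),\qquad b=\frac{2a+2}{1-e^{-T_-/a}},$$
$$B=\{V:\ V_i=0\mbox{ for some }i,\quad \theta_j+1/a\leq Y_j\leq b\mbox{ for all }j\}.$$
If undisturbed, neuron $j$ would fire after the time
$$T_j(V)=\alpha_j^{-1}\log(Y_j/\theta_j).$$
Let $\gap(V)$ be the difference between the two smallest coordinates of $T(V)$, and let $S=\{V\in B:\gap(V)=0\}$. The map $F$ sends $V\in B$ to the state just after the next spike. It is multivalued on $S$. The \emph{firing sequence} $i_1i_2\dots$ of an orbit $V^0,V^1,\dots$ in $B$ lists the neurons that fire.
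\end{definition}

For $V\in B$ we have
\begin{equation}\label{times}
T_-\leq\min_jT_j\leq T_+,\qquad \max_jT_j\leq a\log(ab).
\end{equation}
After the next spike, $\theta_j+1/a\leq Y_j\leq be^{-T_-/a}+a\leq b$. So $F(B)\subset B$. Every state in $[-1,1]^n$ enters $B$ at its first spike. The compact set $B$ does not depend on the weights, and it grows with $a$.

Only the differences of the $T_j$ matter. We therefore work in
$$E=\mathbb{R}^n/\mathbb{R}(1,\dots,1),\qquad \|x\|=\max_jx_j-\min_jx_j .$$
If $i$ fires next, the new deficits are $\theta_je^{\alpha_j(T_j-T_i)}+H_{ij}$. They depend continuously on the class of $T$ in $E$, and the new class is
\begin{equation}\label{branch}
f_i(T)_j=\frac1{\alpha_j}\log\Big(e^{\alpha_jT_j}+\frac{H_{ij}}{\theta_j}\,e^{\alpha_jT_i}\Big).
\end{equation}
This formula defines $f_i=f_i^H$ on all of $E$. Put $D=2a\log(ab)+2$ and $X=\{x\in E:\|x\|\leq D/2\}$. By (\ref{times}), $T(V)-u\in X$ for all $V\in B$ and $u\in[0,1]^n$.

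Local contractiveness appears in \cite[Theorem 2.11]{CRB}. We need a rate independent of $n$, which the averaging argument of \cite{JMT} provides.

\begin{lemma}\label{contraction} {\bf Uniform contractiveness.}
There is $\lambda<1$, depending only on $a$, such that $\|f_i(x)-f_i(y)\|\leq\lambda\|x-y\|$ for all $i$ and all $x,y\in X$.
\end{lemma}

{\em Proof:} The derivative of $f_i$ at $x\in X$ sends $v$ to $((1-p_j)v_j+p_jv_i)_j$, where
$$1>p_j=\frac1{1+(\theta_j/H_{ij})e^{\alpha_j(x_j-x_i)}}\geq\frac1{1+a^2e^{aD}}=:1-\lambda .$$
Choose the representative with $v_i=0$. Then $\min v\leq0\leq\max v$, so all the coordinates of the image lie in $[\lambda\min v,\lambda\max v]$. The lemma follows because $X$ is convex. $\Box$

\vspace{.2cm}

We enlarge $\lambda$, if necessary, so that $\lambda\geq e^{-T_-/a}\geq1/e$.

\begin{lemma}\label{gauge} {\bf A change of weights that only moves the partition.}
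For $u\in\mathbb{R}^n$ let $H^u_{ij}=H_{ij}\,e^{\alpha_j(u_j-u_i)}$. Then $H^u_{ii}=1$ and
$$f_i^{H^u}(x+u)=f_i^H(x)+u .$$
\end{lemma}

{\em Proof:} In (\ref{branch}) both terms inside the logarithm get multiplied by $e^{\alpha_ju_j}$. $\Box$

\vspace{.2cm}

In the coordinate $x=T-u$, the network $H^u$ thus has the same branches as $H$, and it selects a branch by minimizing $x_i+u_i$. A conjugacy is used in a similar way for affine maps of the interval in \cite{NPR2}.

\begin{remark}\label{closed} \em
Fix the cells. Since $B$ is compact, the $a$-bounded weights for which a given finite word begins some firing sequence form a closed set. So do those for which $\gap\leq\epsilon$ somewhere on $F^k(B)$. In particular, the events considered below are measurable.
\end{remark}

The next lemma is a counting version of \cite[Lemma 4.2]{CRB}. We call a network \emph{finally periodic} if it has finitely many periodic orbits, its \emph{limit cycles}, and every orbit converges to one of them. The cycles are \emph{persistent} if, under small changes of the weights within the $a$-bounded networks, they move continuously, keep their periods, and still attract every orbit.

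\begin{lemma}\label{cycles} {\bf From firing sequences to limit cycles.}
Suppose that $F^k(B)\cap S=\emptyset$ for some $k$, and that there are at most $N$ firing sequences. Then each of them is periodic from its $N$-th term on, and the network is finally periodic with persistent limit cycles. The cycles correspond bijectively, with equal periods, to the periodic firing sequences modulo shift. The sum of their periods is at most $N$.
\end{lemma}

{\em Proof:} The shift maps the set of firing sequences into itself, which gives the first assertion. If an orbit has a firing sequence of period $p$, Lemma \ref{contraction} gives $\|T(V^{t+p})-T(V^t)\|\leq D\lambda^t$. So the orbit converges to a periodic orbit with that firing sequence. By the same lemma, this periodic orbit is unique. Conversely, a periodic orbit lies in $F^k(B)$ and avoids $S$, so each of its points has a single firing sequence. This proves the correspondence and the bound on the sum.

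For some $M$, every word of length $M$ that occurs in a firing sequence can be followed by only one letter. By Remark \ref{closed}, nearby networks also satisfy $F^k(B)\cap S=\emptyset$ and have no new words of length $M+1$. So they have no new firing sequences. Finally, each cycle avoids $S$ and is given by an attracting fixed point of a composition of the smooth maps (\ref{branch}). It therefore continues to nearby weights. $\Box$

\section{The abstract system with a shifted partition.}\label{abstract}

In this section the $f_i$ are arbitrary contractions, and the constants depend only on $\lambda$. We write $\kappa=\log(1/\lambda)$.

\begin{definition} \em
Let $1/e\leq\lambda<1$, $D\geq1$, $0<\rho\leq1$ and $U=[0,\rho)^n$. A \emph{shifted family} consists of a set $X\subset E$ of diameter at most $D$, maps $f_1,\dots,f_n:X\to E$ with Lipschitz constant $\lambda$, and, for each $u\in U$, a nonempty shift invariant set ${\cal O}(u)$ of \emph{orbits}. These are infinite sequences $(x_0,i_1,x_1,i_2,\dots)$ with
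$$x_t\in X,\qquad x_t=f_{i_t}(x_{t-1}),\qquad (x_{t-1}+u)_{i_t}=\min_j\,(x_{t-1}+u)_j .$$
The sequence $i_1i_2\dots$ is the \emph{itinerary} of the orbit.
\end{definition}

\begin{definition} \em
For $Q\subset U$, let $W_Q$ be the set of finite words that begin the itinerary of an orbit in ${\cal O}(u)$, for some $u\in Q$. Let $W_Q(t)$ be the set of those of length $t$. By shift invariance, every block of consecutive letters of a word in $W_Q$ is in $W_Q$. A letter $j$ is a \emph{successor} of $w$ in $W_Q$ if $wj\in W_Q$.
\end{definition}

The following theorem bounds the number of infinite itineraries in terms of the number of short words.

\begin{theorem}\label{shifted}
There is $C=C(\lambda)$ with the following property. Let a shifted family and $0<\delta<1$ be given. Let the positive integer $\ell$ and the number $K\geq\ell$ satisfy
$$\lambda^\ell\leq\frac{\rho\delta}{nD},\qquad \#W_U(\ell)\leq e^K .$$
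If $u$ is uniform in $U$, then with probability at least $1-\delta$:

{\bf a)} For every orbit in ${\cal O}(u)$ and every $t\geq CK$, the two smallest coordinates of $x_t+u$ differ by more than $e^{-CK}$.

{\bf b)} The orbits in ${\cal O}(u)$ have at most $e^{CK}$ different itineraries.
\end{theorem}

The proof rests on two lemmas. The first counts words through their right special factors, a standard device in combinatorics on words (see \cite{Cas}).

\begin{lemma}\label{count}
Let $N=\#W_Q(m)$.

{\bf a)} If every word of $W_Q(m)$ has at most $k$ successors, then $\#W_Q(2m)\leq Nk^m$.

{\bf b)} If at most $Z$ words of $W_Q(m)$ have more than one successor, then $\#W_Q(2m)\leq N(1+mnZ)$.
\end{lemma}

{\em Proof:} Fix the first half of a word of length $2m$. Each later letter is a successor of the $m$ letters before it, which gives a).

Call a position of the second half \emph{branching} if the $m$ letters before it form a word with more than one successor. At most one second half has no branching position. Any other is determined by its last branching position, the $m$ letters before that position, and the letter at it. Indeed, these data cover the second half up to that position, and the remaining letters are forced. There are at most $mZn$ choices of the data. $\Box$

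\vspace{.3cm}

Put $\eta=\kappa/2$ and $m_0=C_0\ell$. Since $e^{\kappa\ell}\geq nD/(\rho\delta)\geq3$, we can choose the integer $C_0=C_0(\lambda)$ so that
\begin{equation}\label{mzero}
12n^2D/\rho\leq e^{\eta m},\qquad 3mn\leq e^{\eta m/4},\qquad 4e^{-\eta m/2}\leq\delta\qquad\forall\,m\geq m_0 .
\end{equation}
Let ${\cal D}_m$ be the dyadic partition of $U$ into cubes with side in $(\rho\lambda^m/2,\rho\lambda^m]$. These partitions are nested.

For each $w\in W_U(t)$ fix one orbit whose itinerary begins with $w$, and let $y(w)$ be its point $x_t$. Any other such orbit, for any value of the parameter, satisfies
\begin{equation}\label{atom}
\|x_t-y(w)\|\leq D\lambda^t .
\end{equation}
Given $u$, we call $j$ a \emph{candidate} for $w$ if
$$(y(w)+u)_j\leq\min_l\,(y(w)+u)_l+3D\lambda^t .$$

\begin{lemma}\label{candidates}
{\bf a)} If $u\in Q\in{\cal D}_t$, every successor in $W_Q$ of a word of length $t$ is a candidate for that word.

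{\bf b)} Let $m\geq m_0$, $Q\in{\cal D}_m$, $w\in W_Q(2m)$ and $k\geq1$ an integer. If $u$ is uniform in $Q$, then $w$ has more than $k$ candidates with probability at most $e^{-\eta mk}$.
\end{lemma}

{\em Proof:} A successor is the index of a smallest coordinate of $x_t+u'$, for some $u'\in Q$ and some $x_t$ satisfying (\ref{atom}). As $\|u-u'\|\leq2\rho\lambda^t\leq2D\lambda^t$, we get a).

For b), fix $k+1$ indices and condition on the coordinate of $u$ at the first one. If all of them are candidates, each of the other $k$ coordinates lies in a given interval of length $6D\lambda^{2m}$. By (\ref{mzero}), the probability sought is at most
$$n^{k+1}\Big(\frac{6D\lambda^{2m}}{\rho\lambda^m/2}\Big)^k\leq\Big(\frac{12n^2D\lambda^m}{\rho}\Big)^k\leq e^{-\eta mk}.\quad\Box$$

\vspace{.2cm}

{\bf Proof of Theorem \ref{shifted}.} For $r\geq0$ let $m_r=2^rm_0$, and let $Q_r\in{\cal D}_{m_r}$ be the cube containing $u$. Define
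$$N_r=\#W_{Q_r}(2m_r),\qquad h_r=\frac{\log N_r}{m_r}\geq0 .$$
Let $Z_r$ be the number of words in $W_{Q_r}(2m_r)$ with more than one candidate.

\vspace{.2cm}

{\bf Step 1. Passing from one scale to the next.} Conditionally on $Q_r$, the list $W_{Q_r}(2m_r)$ is fixed and $u$ is uniform in $Q_r$. Apply Lemma \ref{candidates} b) twice. With $k=\lceil h_r/\eta\rceil+1$ and a union bound, it shows that no word of the list has more than $k$ candidates, except with probability $e^{-\eta m_r}$. With $k=1$ and Markov's inequality, it shows that $Z_r\leq N_re^{-\eta m_r/2}$, except with probability $e^{-\eta m_r/2}$.

The sum of these probabilities over all $r$ is at most $4e^{-\eta m_0/2}\leq\delta$. From now on we assume that none of the exceptions occurs.

We have $Q_{r+1}\in{\cal D}_{2m_r}$ and $W_{Q_{r+1}}\subset W_{Q_r}$. So Lemma \ref{candidates} a) allows us to apply Lemma \ref{count} to $Q_{r+1}$, with $m=2m_r$. Its part a) gives
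\begin{equation}\label{halving}
h_{r+1}\leq h_r/2+\log(h_r/\eta+2).
\end{equation}
If $Z_r\geq1$, its part b) and (\ref{mzero}) give $N_{r+1}\leq3m_rnN_rZ_r\leq N_r^2e^{-\eta m_r/4}$. Hence
\begin{equation}\label{drop}
Z_r\geq1\quad\Rightarrow\quad h_{r+1}\leq h_r-\eta/8 .
\end{equation}

{\bf Step 2. Reducing $h_r$ to a constant.} Cutting words into blocks of length $\ell$, we get $h_0\leq2K/\ell$. Let $R$ be the least integer with $2^R\geq2K/\ell$, so that $m_R\leq4C_0K$. Choose $A=A(\lambda)$ with $A\geq4+2\log(A/\eta+1)$. We claim that
$$h_r\leq A\,2^{R-r}\qquad\mbox{for }0\leq r\leq R .$$
Suppose that this holds for all indices less than $r$. Iterating (\ref{halving}),
\begin{align*}
2^rh_r&\leq h_0+\sum_{s<r}2^{s+1}\log(h_s/\eta+2)\\
&\leq2^R\Big(1+\sum_{i\geq1}2^{1-i}\big(i\log2+\log(A/\eta+1)\big)\Big)\leq2^RA .
\end{align*}
This proves the claim. In particular $h_R\leq A$.

\vspace{.2cm}

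{\bf Step 3. The last ties disappear.} By (\ref{drop}), the first $r\geq R$ with $Z_r=0$ exists, and it satisfies $r\leq R+8A/\eta$ and $h_r\leq A$. Put $M=2m_r$. Then $M\leq CK$ and $N_r\leq e^{CK}$.

Take an orbit in ${\cal O}(u)$ and $t\geq M$. The word $i_{t-M+1}\dots i_t$ belongs to $W_{Q_r}(M)$, so it has a single candidate. By (\ref{atom}), applied to the shifted orbit, this candidate is $i_{t+1}$, and the two smallest coordinates of $x_t+u$ differ by more than $2D\lambda^M>e^{-M}$. This proves a). It also shows that an itinerary is determined by its first $M$ letters, which proves b). $\Box$

\section{The typical length of the periodic behavior.}\label{upper}

\begin{theorem}\label{main}
For every $a\geq2$ there is $C=C(a)$ with the following property. Fix $n\geq3$ cells, $0<\sigma\leq1$, and numbers $h_{ij}$ for $i\neq j$, such that all the networks with $H_{ij}\in[h_{ij},h_{ij}+\sigma]$ are $a$-bounded. Choose the $H_{ij}$ independently and uniformly in these intervals. Let $\mu$ be given by (\ref{mu}) and put $k=\lceil C\mu\log n\rceil$. Then with probability at least $1-1/n$:

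{\bf a)} $\gap>e^{-k}$ on $F^k(B)$. In particular $F^k(B)\cap S=\emptyset$.

{\bf b)} There are at most $n^{C\mu}$ firing sequences.

{\bf c)} The network is finally periodic with persistent limit cycles. The sum of their periods is at most $n^{C\mu}$, and every firing sequence is periodic after at most $n^{C\mu}$ spikes.
\end{theorem}

Put $\rho=\sigma/(C_1n^3)$, with $C_1=C_1(a)$ large, and $U=[0,\rho)^n$. After replacing $a$ by $2a$, which enlarges $B$, we may assume that $H^u$ is $a$-bounded for all the weights $H$ considered and all $u\in U$.

For a given $H$, let ${\cal O}(u)$ be the set of orbits of the network $H^u$ in $B$, written in the coordinate $x=T-u$. By Lemmas \ref{contraction} and \ref{gauge} this is a shifted family. To apply Theorem \ref{shifted} we have to count its short words.

\begin{lemma}\label{short}
Let $L=\lfloor\log n\rfloor$. With probability at least $1-1/(3n)$ in $H$, we have $\#W_U(L)\leq n^{C\mu}$.
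\end{lemma}

{\em Proof:} All the words in this proof have length $t\leq L$, so that $\rho\leq1/n\leq\lambda^t$.

\vspace{.2cm}

{\bf Step 1. Successors and sums of weights.} A \emph{record} is a word $w=i_1\dots i_t$ together with multiples $\tau_1,\dots,\tau_t$ of $1/n$ such that $0\leq\tau_r\leq(t-r+1)T_+$. The set of records does not depend on $H$, and has at most $\exp(C\log^2n)$ elements. For a record put
$$I_j=\sum_{r=1}^tH_{i_rj}\,e^{-\alpha_j\tau_r}.$$
We claim that there is $C_2=C_2(a)$ such that, with $\epsilon=C_2\lambda^t$, every $w\in W_U(t)$ has a record satisfying
\begin{equation}\label{record}
\begin{array}{ll}
I_j\geq\theta_j-\epsilon&\mbox{for all }j,\\
I_j\leq\theta_j+\epsilon&\mbox{for all successors $j$ of $w$ in $W_U$.}
\end{array}
\end{equation}

Take an orbit of some $H^u$ whose firing sequence begins with $w$, and let $T=T(V^t)$. Just before the spike number $t+1$, the deficits are
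$$Y_j^*=\theta_j\exp\big(\alpha_j(T_j-\min_lT_l)\big)\geq\theta_j .$$
If $j$ is a successor of $w$, the argument of Lemma \ref{candidates} a) gives $T_j-\min_lT_l\leq D\lambda^t+2\rho\leq3D\lambda^t$. In that case $Y_j^*\leq\theta_j+C\lambda^t$.

Let $\tau_r^*$ be the time between the spikes number $r$ and $t+1$. The equation for the deficits is linear, so $Y_j^*$ is the sum of $\sum_rH^u_{i_rj}e^{-\alpha_j\tau_r^*}$ and of what remains of the initial deficit. By (\ref{times}), this remainder is at most $be^{-tT_-/a}\leq b\lambda^t$. Now replace $H^u$ by $H$, and round each $\tau_r^*$ down to a multiple of $1/n$. This gives a record. Each term changes by a relative amount at most $C/n$, and the sum of the terms was at most $b$. So $|Y_j^*-I_j|\leq C\lambda^t$, which proves (\ref{record}).

\vspace{.2cm}

{\bf Step 2. Words with many recent letters have few successors.} Let $c_0=\kappa/(2aT_+)\leq1/2$. Let $\nu(w)$ be the number of different letters among the last $\lceil c_0t\rceil$ letters of $w$. Put $t_0=\lceil C_3\mu\rceil$, with $C_3$ to be chosen. We call $w$ \emph{rich} if
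$$t\geq t_0\qquad\mbox{and}\qquad\kappa\,t\,\nu(w)\geq4\log n .$$

Fix a record with a rich word, and consider only the neurons $j$ that do not occur in $w$. The variables $I_j$ are independent, because they involve different weights. Each is a constant plus a sum $\xi=\sum_ic_i\omega_i$, where $i$ runs over the different letters of $w$, the $c_i$ are positive, and the $\omega_i$ are independent and uniform in $[0,1]$. For the $\nu(w)$ recent letters,
$$c_i\geq\sigma e^{-aT_+(c_0t+1)}=\sigma e^{-aT_+}\lambda^{t/2}.$$
Since $\mu\geq\max\{1,\log(1/\sigma)\}$, we can choose $C_3=C_3(a)$ so that $4t\epsilon/c_i\leq\lambda^{t/4}$ for these letters whenever $t\geq t_0$. Therefore the continuous distribution function $\Phi$ of $\xi$ satisfies
\begin{equation}\label{edge}
\Phi(4t\epsilon)\leq\lambda^{t\nu(w)/4}\leq1/n .
\end{equation}
Also, for $s\geq1$ and $y>0$, division of $\omega$ by $s$ maps the part of the unit cube where $\xi\leq sy$ into the part where $\xi\leq y$. The dimension is at most $t$, so $\Phi(sy)\leq s^t\Phi(y)$. We use this with $s=1+1/t$ if $y\geq2t\epsilon$, and (\ref{edge}) otherwise, to obtain
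$$\Phi(y+2\epsilon)\leq e\,\Phi(y)+1/n\qquad\forall\,y\in\mathbb{R}.$$
Put $p_j=\Prob(I_j<\theta_j-\epsilon)$ and $q_j=\Prob(I_j\leq\theta_j+\epsilon)$. It follows that
$$\sum_jq_j\leq e\sum_jp_j+1 .$$

Let $P=C_4\log^2n\geq1$. Call the record \emph{bad} if none of these $j$ has $I_j<\theta_j-\epsilon$, while at least $8P$ of them have $I_j\leq\theta_j+\epsilon$. If $\sum p_j\geq P$, the first condition has probability at most $e^{-P}$. Otherwise $\sum q_j\leq4P$, and by the exponential Markov inequality the second has probability at most $\exp(4(e-1)P-8P)\leq e^{-P}$.

For $C_4=C_4(a)$ large, there is thus no bad record, with probability at least $1-1/(3n)$. Assume that this is the case. By (\ref{record}), every rich word of $W_U$ has at most $\Delta=L+8P$ successors.

\vspace{.2cm}

{\bf Step 3. Counting.} If $t_0\geq L$, the bound $n^L$ suffices. Otherwise, take $i_1\dots i_L\in W_U(L)$. Call an integer $t\in[t_0,L)$ \emph{free} if $i_1\dots i_t$ is not rich and does not contain the letter $i_{t+1}$. Given $i_1\dots i_t$, at most $\Delta$ values of $i_{t+1}$ make $t$ not free.

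Let $t_0\leq s\leq L$, and suppose that $[s,(1+c_0)s)$ contains $f\geq1$ free integers, the largest being $t$. The letters $i_{t'+1}$ that belong to the other free $t'$ are all different. Since $t-t'<c_0t$, they are among the last $\lceil c_0t\rceil$ letters of $i_1\dots i_t$. This word is not rich, so
$$f\leq1+\frac{4\log n}{\kappa s}\leq\frac{C\log n}{s}.$$
Summing over the values $s=t_0(1+c_0)^r\leq L$, we find at most $C(\log n)/t_0\leq C\mu$ free integers. Here we used $\mu^2\geq\log n$.

Choose first the set of free integers, and then the letters one by one. This gives
$$\#W_U(L)\leq2^L\,n^{t_0}\,n^{C\mu}\,\Delta^L .$$
Finally $(2\Delta)^L\leq n^{\log(2\Delta)}$ and $\log(2\Delta)\leq C\sqrt{\log n}\leq C\mu$. $\Box$

\vspace{.3cm}

{\bf Proof of Theorem \ref{main}.} Let $\delta=1/(3n)$, and let $\ell$ be the least integer with $\lambda^\ell\leq\rho\delta/(nD)$. Then $\ell\leq C\log(n/\sigma)\leq C\mu\log n$.

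Suppose that $H$ is in the event of Lemma \ref{short}. If $\sigma\geq1/n$, then $\ell\leq CL$, and cutting words into blocks gives $\#W_U(\ell)\leq n^{C\mu}$. If $\sigma<1/n$, then $\ell\leq C\mu$, and the same bound follows from $\#W_U(\ell)\leq n^\ell$. So Theorem \ref{shifted} applies with $K=C\mu\log n$. It shows that the network $H^u$ satisfies a) and b), with a suitable $C$, for all $u$ outside a subset of $U$ of probability $1/(3n)$.

Let ${\cal B}$ be the set of weights in the given intervals for which a) or b) fails. For $u$ uniform in $U$ and independent of $H$, we have proved that
$$\Prob(H^u\in{\cal B})\leq\frac2{3n}.$$
For fixed $u$, the weights $H^u_{ij}$ are independent and uniform in intervals whose endpoints are within $C\rho$ of $h_{ij}$ and $h_{ij}+\sigma$. The total variation distance between the laws of $H$ and $H^u$ is therefore at most $Cn^2\rho/\sigma$. This is at most $1/(3n)$ if $C_1$ is large. Averaging over $u$, we obtain $\Prob(H\in{\cal B})\leq1/n$.

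Part c) follows from a), b) and Lemma \ref{cycles}. $\Box$

\begin{remark} \em
By (\ref{times}), the interval between consecutive spikes of the network lies in $[T_-,T_+]$. So the bounds on the periods and transients also hold in real time, up to a constant factor.
\end{remark}

\section{Networks that attain the bound.}\label{lower}

\begin{theorem}\label{sharp}
There is $n_0$ with the following property. Let $n\geq n_0$ and $\exp(-n^{1/4})\leq\sigma\leq1/25$, and take identical cells with $\alpha_j=1$, $\theta_j=1/40$. There are numbers $h_{ij}\in\{0.16,\,0.19,\,0.2\}$ such that, if the $H_{ij}$ are independent and uniform in $[h_{ij},h_{ij}+\sigma]$, then with probability at least $1-2/n$:

{\bf a)} The network is finally periodic, and every limit cycle has period at least $n^{\mu/200}$.

{\bf b)} There are at least $n^{\mu/200}$ limit cycles.
\end{theorem}

All these weights lie in $[0.16,0.24]$, so the networks are $40$-bounded. For these cells the hypotheses (9)--(11) of \cite{CRB} reduce to $\max H_{ij}<1/4$ and $\max H_{ij}/\min H_{ij}-1<10/11$, taken over $i\neq j$. Both hold.

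The network will run several counters of different prime lengths. This is a familiar way to produce long periods (see for instance \cite{KNTG}). What needs proof is that the counters survive the errors in the weights, even when the errors are much larger than the signals that drive them.

\vspace{.3cm}

{\bf The design.} Let $m=2\lfloor\mu/20\rfloor$. Then $m\leq n^{1/4}$, and $m$ is large if $n_0$ is. By the prime number theorem there are different primes $q_l\in[n^{1/3}/2,n^{1/3}]$, one for each $l\in\mathbb{Z}/m$. Divide all the neurons into \emph{groups}
$$G(l,x),\qquad l\in\mathbb{Z}/m,\quad x\in\mathbb{Z}/q_l,$$
each with at least $n^{1/3}$ members. We call $l$ the \emph{layer} and $x$ the \emph{label}. Put $\pi_l(x)=x+1$ if $l$ is odd, and $\pi_l(x)=x$ if $l$ is even. For $i\in G(l,x)$ and any group $G$ define
$$h(i,G)=\left\{\begin{array}{ll}
0.16&\mbox{if $G$ is in layer $l+1$,}\\
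0.19&\mbox{if }G=G(l,\pi_l(x)),\\
0.2&\mbox{otherwise.}
\end{array}\right.$$
Let $h_{ij}=h(i,G)$ for $j\in G$, $j\neq i$. Finally put $\zeta=50^{-m}$ and $m'=3m+2$.

\begin{lemma}\label{quiet}
With probability at least $1-1/n$ the following holds. For every set $J$ of at most $m'$ neurons and every group $G$, there is $j\in G\setminus J$ such that $H_{ij}-h_{ij}\leq\zeta/10$ for all $i\in J$.
\end{lemma}

{\em Proof:} Suppose first that $\mu=\log(1/\sigma)$. Then $\zeta\geq\sigma^{2/5}$ and $\sigma\leq\exp(-\sqrt{\log n})$. For large $n$ this gives $\sigma\leq\zeta/10$, and any $j$ in the nonempty set $G\setminus J$ will do.

Suppose now that $\mu=\sqrt{\log n}$. The neurons of $G\setminus J$ have the required property independently, each with probability at least
$$(\zeta/10)^{m'}\geq e^{-20m^2}\geq n^{-1/5}.$$
So the statement fails with probability at most
$$n(n+1)^{m'}\exp\big(-(n^{1/3}-m')\,n^{-1/5}\big),$$
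which is less than $1/n$ for large $n$. $\Box$

\vspace{.3cm}

{\bf Proof of Theorem \ref{sharp}.} With probability at least $1-2/n$, the conclusions of Theorem \ref{main} and Lemma \ref{quiet} both hold. We assume them.

\vspace{.2cm}

{\bf Step 1. Each group behaves almost as designed.} Take an orbit with spike times $t_k$, and put $s_k=e^{t_k}$. Let $\widehat Y_j^k$ be $s_k$ times the deficit of $j$ just after the spike number $k$. Then
\begin{equation}\label{sum}
\widehat Y_j^k=Y_j(0)+\sum_{r\leq k}H_{i_rj}\,s_r .
\end{equation}
The next neuron to fire minimizes $\widehat Y_j^k$, and $s_{k+1}=40\min_j\widehat Y_j^k$. The smallest deficit after a spike lies in $[0.16,41/40]$, so
\begin{equation}\label{ratio}
5\leq s_{k+1}/s_k\leq50,\qquad\sum_{r<k}s_r\leq s_k/4 .
\end{equation}
For a group $G$ put $M_G^k=\sum_{r\leq k}h(i_r,G)s_r$. We claim that for all large $k$ and all $G$,
\begin{equation}\label{design}
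M_G^k\leq\min_{j\in G}\widehat Y_j^k\leq M_G^k+\zeta s_k/4 .
\end{equation}
The first inequality holds because $H_{ij}\geq h(i,G)$ for $j\in G$, including the case $j=i$. For the second, take the neuron $j\in G$ that Lemma \ref{quiet} gives for the set of neurons that emitted the last $m'$ spikes. By (\ref{ratio}), these spikes contribute at most $\zeta s_k/8$ to $\widehat Y_j^k-M_G^k$. The earlier ones contribute at most $(5/4)5^{-m'}s_k\leq\zeta s_k/20$. For large $k$ also $Y_j(0)\leq\zeta s_k/20$. This proves (\ref{design}).

\vspace{.2cm}

{\bf Step 2. The layers fire in cyclic order.} Let $k$ be large and let $i_k$ be in layer $l$. If $G$ is in layer $l+1$ and $G'$ is not, then
$$M_{G'}^k-M_G^k\geq0.03\,s_k-0.04\sum_{r<k}s_r\geq0.02\,s_k>\zeta s_k/4 .$$
By (\ref{design}), $i_{k+1}$ is in layer $l+1$.

\vspace{.2cm}

{\bf Step 3. Each layer updates its label.} Suppose in addition that the last $m$ spikes went through the layers in cyclic order. The only one of them in layer $l+1$ is $i_{k+1-m}$. Let $x$ be its label, and put $G=G(l+1,\pi_{l+1}(x))$.

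A spike outside layer $l+1$ contributes equally to $M^k$ for all the groups of that layer. Hence every other group $G'$ of layer $l+1$ satisfies
$$M_{G'}^k-M_G^k\geq0.01\Big(s_{k+1-m}-\sum_{r<k+1-m}s_r\Big)\geq0.0075\cdot50^{1-m}s_k=\frac38\,\zeta s_k .$$
By (\ref{design}), $i_{k+1}\in G$.

So along every orbit the layers eventually fire in cyclic order, and in each round the label of layer $l$ is changed by $\pi_l$. By Lemma \ref{cycles}, the period of every limit cycle is a multiple of $m\prod_{l\ {\rm odd}}q_l$. For large $n$,
\begin{equation}\label{product}
\prod_{l\ {\rm odd}}q_l\geq(n^{1/3}/2)^{m/2}\geq n^{\mu/200}.
\end{equation}
This proves a).

\vspace{.2cm}

{\bf Step 4. All the labels of the even layers occur.} Prescribe a label for each even layer. Choose a fictitious past $(i_r)_{r\leq0}$ that goes through the layers in cyclic order, with those labels in the even layers. Put $s_r=5^r$ for $r\leq0$, and start the network from the deficits
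$$Y_j(0)=\sum_{r\leq0}H_{i_rj}\,s_r\ \in[1/5,5/4].$$
These correspond to potentials in $(-1,1)$, and $s_1\in[8,50]$.

Now (\ref{sum}) holds with the sum extended to all integers $r\leq k$ and without the initial term, and (\ref{ratio}) holds for all integers $k$. So Steps 1 to 3 apply from $k=0$ on, and the even layers keep their prescribed labels forever. The orbit enters $B$ at its first spike and converges to a limit cycle with those labels. Hence there are at least $\prod_{l\ {\rm even}}q_l$ limit cycles, and b) follows as in (\ref{product}). $\Box$

\section{Open mathematical questions.}

The lower bound uses designed intervals. If all the weights are uniform in the same fixed interval and the cells are identical, Theorem \ref{main} gives periods at most $n^{C\sqrt{\log n}}$. We do not know whether they then exceed every power of $n$.

Theorem \ref{shifted} holds for arbitrary contractions, but Lemmas \ref{gauge} and \ref{short} use the linear equation of the relaxation oscillator. We do not know whether Theorem \ref{main} extends to the general dissipative cells of \cite{CRB} when only the weights are perturbed.

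Step 3 of the proof of Theorem \ref{shifted} costs a factor $2^{8A/\eta}$ in the constant. Our estimate is therefore very poor when the weights tend to zero with $n$. It would be interesting to know whether the constant can be taken polynomial in $1/(1-\lambda)$.

\section{Conclusions}

In completely connected networks of relaxation oscillators with $a$-bounded parameters, virtual chaos typically ends long before an exponential time. If the weights carry independent uniform errors of size at least an inverse power of $n$, then with probability at least $1-1/n$ all the transients and periods are at most $\exp(O(\log^2n))$. The constants are large, so this is a statement about growth, and not a numerical prediction for a biological network.

Theorems \ref{main} and \ref{sharp} also measure what is gained by building the synapses accurately. For fixed $a\geq40$, large $n$, and $\sigma$ in the range of Theorem \ref{sharp}, the longest typical period that a design can achieve is $n^{\Theta(\mu)}$. The same holds for the largest typical number of limit cycles. Up to constant factors, the exponent stays equal to $\sqrt{\log n}$ until the error falls below $\exp(-\sqrt{\log n})$. From there on it is proportional to the number of correct digits in the weights.

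\begin{thebibliography}{99}

\bibitem{BD} H. Bruin, J. H. B. Deane. Piecewise contractions are asymptotically periodic. \emph{Proc. Amer. Math. Soc.} {\bf 137} (2009), 1389--1395.

\bibitem{Cas} J. Cassaigne. Complexit\'e et facteurs sp\'eciaux. \emph{Bull. Belg. Math. Soc. Simon Stevin} {\bf 4} (1997), 67--88.

\bibitem{C} E. Catsigeras. Chaos and stability in a model of inhibitory neuronal network. \emph{Internat. J. Bifur. Chaos} {\bf 20} (2010), 349--360.

\bibitem{CG} E. Catsigeras, P. Guiraud. Integrate and fire neural networks, piecewise contractive maps and limit cycles. \emph{J. Math. Biol.} {\bf 67} (2013), 609--655.

\bibitem{CRB} E. Catsigeras, \'A. Rovella, R. Budelli. Contractive piecewise continuous maps modeling networks of inhibitory neurons. arXiv:0805.2695, revised version of December 2008.

\bibitem{Ces} B. Cessac. A discrete time neural network model with spiking neurons. \emph{J. Math. Biol.} {\bf 56} (2008), 311--345.

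\bibitem{GP} J. P. Gaiv\~ao, B. Pires. Multi-dimensional piecewise contractions are asymptotically periodic. arXiv:2405.08444.

\bibitem{JMT} S. Jahnke, R.-M. Memmesheimer, M. Timme. How chaotic is the balanced state? \emph{Front. Comput. Neurosci.} {\bf 3} (2009), 13. arXiv:1308.3363.

\bibitem{JL} S. Jain, C. Liverani. Piecewise contractions. arXiv:2404.02371.

\bibitem{Jin} D. Z. Jin. Fast convergence of spike sequences to periodic patterns in recurrent networks. \emph{Phys. Rev. Lett.} {\bf 89} (2002), 208102.

\bibitem{KNTG} M. Kiwi, R. Ndoundam, M. Tchuente, E. Goles. No polynomial bound for the period of the parallel chip firing game on graphs. \emph{Theoret. Comput. Sci.} {\bf 136} (1994), 527--532.

\bibitem{NPR1} A. Nogueira, B. Pires, R. A. Rosales. Asymptotically periodic piecewise contractions of the interval. \emph{Nonlinearity} {\bf 27} (2014), 1603--1610.

\bibitem{NPR2} A. Nogueira, B. Pires, R. A. Rosales. Topological dynamics of piecewise $\lambda$-affine maps. \emph{Ergodic Theory Dynam. Systems} {\bf 38} (2018), 1876--1893.

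\bibitem{ST} D. A. Spielman, S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{J. ACM} {\bf 51} (2004), 385--463.

\bibitem{ZLPT} R. Zillmer, R. Livi, A. Politi, A. Torcini. Desynchronization in diluted neural networks. \emph{Phys. Rev. E} {\bf 74} (2006), 036203.

\end{thebibliography}

\end{document}
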